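\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{booktabs,tabularx,float}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\Mo}{M^{\circ}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cGbar}{\overline{\mathcal G}}
\newcommand{\cS}{\mathcal S}
\newcommand{\dL}{d_{L^2_\mu}}
\DeclareMathOperator{\diam}{diam}

\title{Approximation by Flows on Manifolds with Boundary\\ via Collapsing Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
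Universal approximation for neural ODEs on manifolds rests on a density theorem of Elamvazhuthi et al.: on a compact connected manifold with boundary, of dimension at least two, every measurable self-map is an $L^2$ limit of endpoint maps of smooth flows supported in the interior. Their proof triangulates the manifold, contracts the cells, and steers the resulting points through tubular neighborhoods. We give a short, self-contained proof of the full theorem that needs no cell decomposition and no steering lemma. We show that the map collapsing a connected open set to one of its points can be approximated by flows. Every measurable set is close in measure to a connected open set, so a finite composition of such collapses approximates the target. Two brief corollaries show that a single autonomous vector field suffices, and that projected neural ODEs are universal when their fields approximate in the uniform norm alone.
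\end{abstract}

\section{Introduction}
\label{sec:intro}

When the states of a model must stay in a constraint set, such as a sphere, a rotation group, or a region with obstacles, it is natural to let them evolve under a differential equation on that set. The endpoint map of a smooth flow is very special, since it is invertible and isotopic to the identity. \citet{elamvazhuthi2026} showed that these restrictions disappear when the error is measured in $L^2$, and deduced universal approximation for projected neural ODEs. Their conclusion does not depend on the topology of the manifold, yet their proof draws on substantial differential topology. We therefore ask: \textit{how little geometry is needed to approximate every measurable map by a flow?}

\textbf{Problem formulation.}
Let $M$ be a compact connected Riemannian manifold of dimension $d\ge2$, with smooth, possibly empty, boundary and interior $\Mo$. Fix $T>0$. Call a smooth time-dependent vector field $F$ on $[0,T]\times M$ \emph{admissible} if its support is a compact subset of $(0,T)\times\Mo$. Its endpoint map $\Phi_F$ sends $x(0)$ to $x(T)$, where $\dot x(t)=F(t,x(t))$. The task is to prove that
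\[
\cG:=\{\Phi_F : F \text{ is admissible}\}
\]
is $L^2$-dense among the measurable maps $M\to M$.

\paragraph{Contributions.}
The density theorem is Theorem~2.3 of \citet{elamvazhuthi2026}. Our main contribution is a simpler proof.

\noindent\textbf{(1) Density by collapsing.}
We prove the theorem, restated as Theorem~\ref{thm:main}, with its original hypotheses and conclusion. The only vector fields we construct are sinks in coordinate balls. Apart from the basic properties of manifolds and flows, we use bounded convergence and outer regularity of the volume. The dimension enters once, through the fact that a curve has zero volume.

\noindent\textbf{(2) Autonomous and projected dynamics.}
Corollary~\ref{cor:aut} shows that time-independent fields already give a dense set of maps. Corollary~\ref{cor:node} recovers universality of projected neural ODEs, with uniform approximation of vector fields in place of $C^1$ approximation. Neither is used in the proof of the theorem.

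\paragraph{Related work and comparison.}
On Euclidean domains, \citet{brenier2003} proved $L^p$ approximation by diffeomorphisms using polar factorization and the approximation of measure-preserving maps. A more direct scheme contracts the cells of a fine grid almost to points, and then sends these points to their targets by a simultaneous controllability result \citep{li2023,ruiz2023}. A recent Euclidean version for general input measures is Lemma~A.2 of \citet{alvarez2026}. The closest work, and the only proof we know on manifolds with boundary, is \citet{elamvazhuthi2026}, which follows the contract-and-steer scheme with a triangulation in place of the grid. One could shorten that proof by quoting a Vitali covering theorem and the transitivity of flows on finite configurations, but it would then depend on those two results.

Several ideas used below are borrowed. Approximating by a finite-valued map and contracting a ball with a cut-off linear field both come from the contract-and-steer proofs; see in particular Appendix~C.2 of \citet{elamvazhuthi2026}. Composing pointwise limits of a group of transformations is the idea behind the enveloping semigroup of \citet{ellis1960}. Our collapses are continuous analogues of the elementary collapsings that generate Rhodes's flow semigroup of a graph \citep{horvath2017}. The discrete counterpart of our chain argument is that such collapsings send a connected graph to any chosen vertex \citep[Section~2]{assem2026}.

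\textit{What is new, to our knowledge, is to collapse an entire level set at once, after making it open and connected by adding little volume.} The sets involved may overlap and may have any topology, which removes the need for both the decomposition and the steering. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}p{0.2\textwidth}YY}
\toprule
\textbf{Task} & \textbf{\citet{elamvazhuthi2026}} & \textbf{This paper}\\
\midrule
Decompose $M$ & Fine triangulation, with two nested subcells in each cell & Not needed\\
Discretize the target & Lusin's theorem and uniform continuity & Preimages of balls and outer regularity\\
Contract & A sink in each cell & A sink in each ball of a chain\\
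Reach the targets & Embedded arcs avoiding marked points, tubular neighborhoods, and a second family of fields & No separate step: the contraction ends at the target\\
Use $d\ge2$ & Removing finitely many points does not disconnect $\Mo$ & Curves have zero volume\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Notation.}
We write $d_M$ for the Riemannian distance, $\mu$ for the volume, and
\[
\dL(f,g)=\Bigl(\int_M d_M(f(x),g(x))^2\,d\mu(x)\Bigr)^{1/2}.
\]
The set $\cGbar$ consists of all measurable maps $M\to M$ that are $\dL$-limits of elements of $\cG$. The time-$s$ flow of an autonomous field $X$ is $\phi^X_s$. A \emph{coordinate ball} is the preimage of the open unit ball under a chart that maps an open subset of $\Mo$ onto $\mathbb R^d$. Coordinate balls form a basis for the topology of $\Mo$.

\section{Approximation by Collapsing Maps}
\label{sec:collapse}

\textbf{Collapsing maps.}
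For an open set $U\subset\Mo$ and a point $y\in U$, the \emph{collapse} of $U$ to $y$ is the map $c_{U,y}:M\to M$ given by
\[
c_{U,y}(x)=
\begin{cases}
y,&x\in U,\\
x,&x\notin U.
\end{cases}
\]
Collapses of overlapping sets compose to a collapse of the union:
\begin{equation}
\label{eq:merge}
c_{U,y}\circ c_{V,p}=c_{U\cup V,\,y}\qquad\text{whenever } p\in U\cap V.
\end{equation}
Indeed, a point of $V$ goes to $p$ and then to $y$, while any other point is affected only by $c_{U,y}$. This identity carries out all of the transport in our proof of the following result, due to \citet[Theorem~2.3]{elamvazhuthi2026}.

\begin{restatable}{theorem}{MainTheorem}
\label{thm:main}
Suppose that $M$ is a compact connected Riemannian manifold of dimension $d\ge2$ with smooth, possibly empty, boundary. Given a measurable map $\Psi:M\to M$ and numbers $\varepsilon,T>0$, one can find a smooth time-dependent vector field $F$, with compact support in $(0,T)\times\Mo$, for which
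\[
\dL(\Phi_F,\Psi)<\varepsilon.
\]
\end{restatable}

Because $d_M$ is bounded, the corresponding statements in $L^p$, $1\le p<\infty$, are all equivalent to this one.

\paragraph{Proof sketch.}
Figure~\ref{fig:sketch} shows the three steps. First, the flow of a sink in a coordinate ball converges pointwise to the collapse of that ball. Second, \eqref{eq:merge} passes from balls to chains of balls, and hence to every connected open set. Third, we fix a dense connected null set $Z$, made of countably many curves, and a fine net $y_1,\dots,y_n$ outside it. The set $A_i$ on which $\Psi$ is near $y_i$ lies in a slightly larger open set containing $Z$ and $y_i$. Deleting the other net points leaves an open set $U_i$, which is connected because it contains $Z$. Then
\[
\Psi\approx c_{U_n,y_n}\circ\dots\circ c_{U_1,y_1}.
\]
Appendix~\ref{sec:proof-main} contains all the details.

\begin{figure}[t]
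\centering
\begin{tikzpicture}[>=stealth,font=\small,line cap=round]
\begin{scope}
  \node at (0,1.35) {\textbf{1. One ball}};
  \filldraw[fill=blue!10] (0,0) circle (0.85);
  \foreach \ang in {0,60,120,180,240,300} {\draw[->] (\ang:0.75) -- (\ang:0.25);}
  \fill (0,0) circle (1.5pt);
\end{scope}
\begin{scope}[xshift=4.2cm]
  \node at (0,1.35) {\textbf{2. A chain of balls}};
  \foreach \x in {-1.1,0,1.1} {\fill[blue!10] (\x,0) circle (0.85);}
  \foreach \x in {-1.1,0,1.1} {\draw (\x,0) circle (0.85);}
  \fill (-1.5,0) circle (1.5pt) node[below] {$y$};
  \fill (-0.55,0) circle (1.5pt) node[below] {$p_1$};
  \fill (0.55,0) circle (1.5pt) node[below] {$p_2$};
  \draw[->] (1.6,0) -- (0.67,0);
  \draw[->] (0.43,0) -- (-0.43,0);
  \draw[->] (-0.67,0) -- (-1.38,0);
\end{scope}
\begin{scope}[xshift=9.6cm]
  \node at (0,1.35) {\textbf{3. A level set made connected}};
  \draw[blue!20,line width=5pt] (-1.3,0.35) -- (0,-0.55) -- (1.3,0.2) (0,-0.55) -- (0.1,0.5);
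  \foreach \x/\y in {-1.3/0.35,0.1/0.5,1.3/0.2} {\fill[blue!20] (\x,\y) circle (0.47);}
  \draw (-1.3,0.35) -- (0,-0.55) -- (1.3,0.2) (0,-0.55) -- (0.1,0.5);
  \foreach \x/\y in {-1.3/0.35,0.1/0.5,1.3/0.2} {\filldraw[fill=orange!25] (\x,\y) circle (0.38); \node at (\x,\y) {$A_i$};}
  \fill (0,-0.55) circle (1.5pt) node[below=2pt] {$y_i$};
\end{scope}
\end{tikzpicture}
\caption{A sink collapses a ball. Overlapping balls pass their contents along to $y$. Adding a thin neighborhood of curves turns a measurable set into a connected open set.}
\label{fig:sketch}
\end{figure}

\section{Autonomous Flows and Projected Neural ODEs}
\label{sec:consequences}

\textbf{Autonomous flows.}
On $\mathbb R^d$, \citet{liu2026} show that autonomous flows interpolate finite data when $d\ge2$, but are not uniformly dense among continuous maps. As they note, their obstruction does not address weaker topologies. On $M$ there is no obstruction in $L^2$. As in their interpolation argument, we conjugate a model field by a diffeomorphism.

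\begin{restatable}{corollary}{AutCorollary}
\label{cor:aut}
For $M,\Psi,\varepsilon,T$ as in Theorem~\ref{thm:main}, there is a smooth time-independent vector field $X$, with compact support in $\Mo$, such that $\dL(\phi^X_T,\Psi)<\varepsilon$.
\end{restatable}

See Appendix~\ref{sec:proof-aut} for the proof.

\textbf{Projected neural ODEs.}
Now let $M$ be smoothly embedded in $\mathbb R^D$, with the induced metric. The tangent cone $T_M(x)$ is the tangent space at an interior point and the closed inward half-space at a boundary point. Writing $P_{T_M(x)}$ for the nearest-point projection onto it, \citet{elamvazhuthi2026} consider
\begin{equation}
\label{eq:node}
\dot x(t)=P_{T_M(x(t))}f_\theta(t,x(t)),\qquad x(0)\in M,
\end{equation}
where $f_\theta:[0,T]\times\mathbb R^D\to\mathbb R^D$ is a neural vector field. We assume, as holds in their setting, that \eqref{eq:node} has unique absolutely continuous solutions in $M$ and a measurable endpoint map $\Phi_{f_\theta}$.

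\begin{restatable}{corollary}{NodeCorollary}
\label{cor:node}
Let $M\subset\mathbb R^D$ and $\Psi,\varepsilon,T$ be as in Theorem~\ref{thm:main}. If every smooth ambient vector field can be approximated uniformly on $[0,T]\times M$ by fields $f_\theta$, then $\dL(\Phi_{f_\theta},\Psi)<\varepsilon$ for some $\theta$.
\end{restatable}

This follows from Gr\"onwall's inequality, as in the original; see Appendix~\ref{sec:proof-node}.

\section{Conclusion}
Density of flow maps follows from two facts: flows can approximate the collapse of any connected open set, and in dimension at least two every measurable set is close to such a set. Like the original, the argument gives no bound on the size of the vector field. It also uses arbitrary cutoff functions, so it does not replace the Euclidean constructions for restricted control families.

\subsubsection*{Broader Impact Statement}
The paper concerns the proof of a mathematical theorem and introduces no new models or data.

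\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof-main}

Since we will compose discontinuous maps, we work with the class
\[
\cS:=\{h:M\to M \text{ Borel} \;:\; h\circ f\in\cGbar \text{ for every } f\in\cGbar\}.
\]
It is closed under composition, and taking $f=\mathrm{id}$ shows that $\cS\subset\cGbar$. It is also closed under pointwise limits of sequences: if $h_k\to h$ at every point, then $\dL(h_k\circ f,h\circ f)\to0$ by bounded convergence. One lemma supplies all the maps that we need.

\begin{lemma}
\label{lem:collapse}
If $U\subset\Mo$ is open and connected and $y\in U$, then $c_{U,y}\in\cS$.
\end{lemma}

\begin{proof}
\emph{Flows.} Let $X$ be a smooth field with compact support in $\Mo$, and let $s\ge0$. If $F$ is admissible, then $\phi^X_s\circ\Phi_F\in\cG$: use the field $2F(2t,x)$ on $[0,T/2]$, followed by $a(t)X(x)$, where $a\in C_c^\infty((T/2,T))$ has integral $s$. The map $\phi^X_s$ is smooth on the compact manifold $M$, hence Lipschitz, so composing with it preserves $\dL$-limits. Thus $\phi^X_s\in\cS$.

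\emph{Balls.} Let $B$ be a coordinate ball and $p\in B$. Take a smooth function $\chi$ on $\mathbb R^d$ that is positive on the open unit ball and zero elsewhere. In the chart of $B$, set
\begin{equation}
\label{eq:sink}
X(z)=\chi(z)\,(p-z),
\end{equation}
and extend $X$ by zero to $M$. Points outside $B$ do not move. A point $z\in B$ moves along the segment $[z,p]\subset B$, on which $\chi$ has a minimum $m>0$, so $\|\phi^X_s(z)-p\|\le e^{-ms}\|z-p\|$. Hence $\phi^X_s\to c_{B,p}$ at every point of $M$ as $s\to\infty$, and $c_{B,p}\in\cS$.

\emph{Connected sets.} Write $U$ as the union of a sequence of coordinate balls, the first of which contains $y$. As $U$ is connected, any two of these balls are linked by a finite chain of successively overlapping ones. Inserting such chains, with repetitions allowed, we get
\[
U=B_1\cup B_2\cup\cdots,\qquad y\in B_1,\qquad\text{and points } p_k\in B_k\cap B_{k+1}.
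\]
Put $W_k=B_1\cup\dots\cup B_k$. By \eqref{eq:merge}, $c_{W_{k+1},y}=c_{W_k,y}\circ c_{B_{k+1},p_k}$, so $c_{W_k,y}\in\cS$ for all $k$ by induction. These maps converge at every point to $c_{U,y}$.
\end{proof}

\MainTheorem*

\begin{proof}
The interior $\Mo$ is connected, so we can join one of its points to every point of a countable dense subset by a piecewise smooth path in $\Mo$. The union $Z$ of these paths is connected and dense in $M$. Consequently, \emph{every subset of $M$ that contains $Z$ is connected}. Since $d\ge2$, each path has zero volume, and so $\mu(Z)=0$.

Fix $\delta>0$. The set $\Mo\setminus Z$ has full measure and is therefore dense in $M$. By compactness, it contains distinct points $y_1,\dots,y_n$ whose open $\delta$-balls cover $M$. The measurable sets
\[
A_i=\{x\in\Mo : d_M(\Psi(x),y_i)<\delta\}
\]
then cover $\Mo$. By outer regularity of $\mu$, there are open sets $V_i$ with
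\[
A_i\cup Z\cup\{y_i\}\subset V_i\subset\Mo,\qquad \mu(V_i\setminus A_i)<\delta/n .
\]
Let $U_i=V_i\setminus\{y_j:j\ne i\}$. These open sets still cover $\Mo$, because $y_j\in U_j$. Each contains $Z$, so each is connected. Lemma~\ref{lem:collapse} now gives
\[
S:=c_{U_n,y_n}\circ\dots\circ c_{U_1,y_1}\in\cS\subset\cGbar .
\]

For $x\in\Mo$, let $i$ be the first index with $x\in U_i$. The earlier collapses fix $x$, the $i$th sends it to $y_i$, and the later ones fix $y_i$. Thus $S(x)=y_i$, which is within $\delta$ of $\Psi(x)$ unless $x\in V_i\setminus A_i$. These exceptional sets, together with $\partial M$, have total measure less than $\delta$. Therefore
\[
\dL(S,\Psi)^2\le\delta^2\mu(M)+\delta\,\diam(M)^2 .
\]
Letting $\delta\to0$ gives $\Psi\in\cGbar$, which is the assertion.
\end{proof}

\subsection{Proof of Corollary \ref{cor:aut}}
\label{sec:proof-aut}

\AutCorollary*

\begin{proof}
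Fix $\delta>0$ and distinct points $y_1,\dots,y_n\in\Mo$ whose open $\delta$-balls cover $M$. Choose disjoint coordinate balls $B_i\ni y_i$, each of diameter less than $\delta$, with total volume less than $\delta$. Define $R=y_i$ on $B_i$. At any other point $x$, let $R(x)$ be the first $y_i$ with $d_M(\Psi(x),y_i)<\delta$.

Apply Theorem~\ref{thm:main} to $R$. Since $L^2$ convergence implies convergence in measure, there are $g\in\cG$ and a set $E$ with $\mu(E)<\min_i\mu(B_i)$ such that
\[
g(x)\in B_i\qquad\text{whenever } x\notin E \text{ and } R(x)=y_i .
\]
Pick $q_i\in B_i\setminus E$, so that $g(q_i)\in B_i$. Let $Y$ be the sum of the fields \eqref{eq:sink} for the pairs $(B,p)=(B_i,g(q_i))$, and let $X$ be its pullback under the diffeomorphism $g$. Then $X$ has compact support in $\Mo$ and $\phi^X_s=g^{-1}\circ\phi^Y_s\circ g$.

If $x\notin E$ and $R(x)=y_i$, then $\phi^X_s(x)\to q_i$ as $s\to\infty$. If also $x\notin\bigcup_jB_j$, then $d_M(q_i,\Psi(x))<2\delta$. By bounded convergence,
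\[
\limsup_{s\to\infty}\dL(\phi^X_s,\Psi)^2\le4\delta^2\mu(M)+2\delta\,\diam(M)^2 .
\]
Choose $\delta$ small and then $s$ large, and replace $X$ by $(s/T)X$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:node}}
\label{sec:proof-node}

\NodeCorollary*

\begin{proof}
Take an admissible $F$ with $\dL(\Phi_F,\Psi)<\varepsilon/2$. Extend it to a smooth compactly supported ambient field, with Lipschitz constant $L$ in $x$. Given $\delta>0$, choose $\theta$ with $\|f_\theta-F\|\le\delta$ on $[0,T]\times M$.

Since $F$ is tangent to $M$ and vanishes on $\partial M$, the vector $F(t,x)$ lies in the closed convex cone $T_M(x)$. Projection onto this cone is $1$-Lipschitz and fixes $F(t,x)$, so
\[
\|P_{T_M(x)}f_\theta(t,x)-F(t,x)\|\le\delta .
\]
If $x(t)$ solves \eqref{eq:node} and $y(t)$ is the trajectory of $F$ from the same initial point, then $\|\dot x-\dot y\|\le\delta+L\|x-y\|$ almost everywhere. Gr\"onwall's inequality gives $\|\Phi_{f_\theta}-\Phi_F\|\le\delta Te^{LT}$ on $M$. On the compact set $M\times M$, the function $d_M$ is uniformly continuous for the Euclidean distance. Hence $\dL(\Phi_{f_\theta},\Phi_F)<\varepsilon/2$ for small $\delta$, and the triangle inequality finishes the proof.
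\end{proof}

\end{document}
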